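\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\D}{\mathcal D_{num}}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\PP}{\mathcal P}
\newcommand{\mm}{m_{\min}}
\newcommand{\capa}{\operatorname{cap}}

\title{The computational resolution limit of an arbitrary aperture\\ in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A band-limited imaging system measures the Fourier transform of point sources on an aperture, which may be an interval, a union of bands or a finite array. The computational resolution limit of Liu and Zhang is the least separation at which $n$ sources can always be counted from the noisy measurement. The known estimates for general $n$ use a full band or equally spaced samples. In this paper the limit is determined, up to a factor $1+O(\log n/n)$, for every aperture and every band-limited point spread function. The sources may lie anywhere in a window of $cn$ Rayleigh lengths, where $c$ is a small absolute constant, and this order is optimal. To this accuracy, equally spaced sources of equal brightness are the worst case, and the limit is read off from the least eigenvalue of one Toeplitz matrix. For a union of bands, twice the logarithmic capacity plays the role of the cutoff frequency, and no window is needed. We also find the limit for an image truncated to a short field of view. The results rest on a factorization theorem for exponential sums, which replaces the Vandermonde structure of equally spaced samples.
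\end{abstract}

\section{Introduction}
\subsection{Problem Setting}
We consider $n\ge2$ point sources
\[
\mu=\sum_{j=1}^n a_j\delta_{y_j},\qquad a_j\in\mathbb C,\quad |a_j|\ge \mm,\quad y_j\in\Big[-\frac d\Omega,\frac d\Omega\Big].
\]
We call this interval the window. An \emph{aperture} is a finite positive measure $\rho$ on $[-\Omega,\Omega]$ with at least $2n$ points in its support. With $\|\cdot\|$ the norm of $L^2(\rho)$, the measurement is a function $\mathbf Y$ such that
\begin{equation}\label{model}
\|\mathbf Y-\F\mu\|\le\sigma,\qquad \F\mu(\omega)=\sum_{j=1}^na_je^{iy_j\omega}.
\end{equation}
Taking $d\rho=|\hat f|^2d\omega/2\pi$ gives deconvolution with an arbitrary band-limited point spread function $f\in L^2$. Taking a sum of point masses gives Fourier samples at arbitrary frequencies, that is, an arbitrary linear array.

Liu and Zhang \cite{LZ} asked how far apart the sources must be for their number to be recoverable. For the sinc function they showed that the answer is governed by $\Omega^{-1}(\sigma/\mm)^{1/(2n-2)}$. In their Remark 2.2 they singled out two situations that methods based on equally spaced Fourier samples may not handle: a spectrum made of several disjoint bands, and an image truncated to a short field of view. We determine the resolution limit in both. In particular, we identify the property of an instrument that sets its resolution.

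\subsection{Literature Review}
The dependence of super-resolution on sparsity and noise was first quantified by Donoho \cite{Do}. Sharp exponents were obtained on a grid in \cite{DN} and off the grid in \cite{BGY}. For a full band, the bounds of \cite{LZ} were made to match up to absolute constants in \cite{LZ2}. Liu and Ammari \cite{LA} lowered the constant in the upper bound to $2e\pi$ and found the exact limit for two sources; see \cite{HLW} for recent work on that case. For general $n$, the proofs in \cite{BGY,LZ2,LA} select frequencies in arithmetic progression and work with Vandermonde matrices. For a single band, orthogonal polynomials and the capacity of a circular arc already appear in \cite{DN}, and a comparison with equally spaced nodes is used in \cite{SU}.

To our knowledge, two kinds of results cover other apertures. The first fixes $n$ and the shape of a cluster and lets its diameter tend to zero \cite{Lee,BU}. Polynomials orthogonal on the aperture then appear, but the errors are not uniform in $n$ or in the aperture. The second is the Tur\'an--Nazarov inequality \cite{Na} and its discrete version \cite{FY}. These give one-sided bounds in terms of the length or the covering numbers of the aperture. Our results show that length does not determine the resolution, even up to a constant factor.

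One step of our argument concerns the invertibility of the matrix $(e^{iy_j\omega_k})$, which is equivalent to the non-vanishing of a Harish-Chandra--Itzykson--Zuber integral. A zero-free region of the size we need, for general complex arguments, is the hypothesis studied in \cite{GGN} and is asserted in the preprint \cite{No}. We therefore claim no priority for the qualitative form of Corollary \ref{unique}. Our proof is elementary and does not use these works.

\subsection{Main Results}
We use the definitions of \cite{LZ} in the worst-case form of \cite{LZ2}, which has no a priori bound on the total variation.

\begin{defi}
A finite discrete measure $\hat\mu$ supported in the window is $\sigma$-admissible for $\mathbf Y$ if $\|\F\hat\mu-\mathbf Y\|\le\sigma$.
\end{defi}

\begin{defi}
The computational resolution limit $\D$ is the infimum of the numbers $\Delta>0$ with the following property. If $\min_{p\ne j}|y_p-y_j|\ge\Delta$ and $\mathbf Y$ satisfies (\ref{model}), then every $\sigma$-admissible measure has at least $n$ atoms.
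\end{defi}

Two quantities attached to the aperture enter the answer. Let $\pi_M$ be the monic polynomial of degree $M$ with least norm, and put
\[
s_N(\tau)=\min_{a\in\mathbb C^N,\ \|a\|_2=1}\Big\|\sum_{k=0}^{N-1}a_ke^{ik\tau\omega}\Big\|,\qquad \kappa_M(\rho)=\|\pi_M\|^{1/M}.
\]
Thus $s_N(\tau)^2$ is the least eigenvalue of the $N\times N$ Toeplitz matrix $\big(\int e^{i(k-l)\tau\omega}d\rho\big)$.

Let $d\le c_0n$, where $c_0$ is an absolute constant. Our main result (Theorem \ref{main}) is that, for every aperture,
\begin{equation}\label{law}
\D=\Delta_*\,e^{O(\log n/n)},\qquad\text{where}\quad s_{2n-1}(\Delta_*/2)=\frac{\sigma}{\mm}.
\end{equation}
This holds at every noise level for which $n$ sources with spacing $\Delta_*$ fit in the window. The implied constant is absolute. Well below the Rayleigh length, (\ref{law}) becomes
\[
\D\approx\frac{4}{\kappa_{2n-2}(\rho)}\Big(\frac\sigma\mm\Big)^{\frac1{2n-2}}.
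\]
If $\rho$ is Lebesgue measure on a finite union of bands $E$, the sources may be anywhere on the real line. As $n\to\infty$ and $(\sigma/\mm)^{1/(2n-2)}\to0$, we obtain (Theorem \ref{nowindow})
\begin{equation}\label{caplaw}
\D=(1+o(1))\,\frac{4}{\capa E}\Big(\frac\sigma\mm\Big)^{\frac1{2n-2}},
\end{equation}
where $\capa$ is the logarithmic capacity. Since $\capa[-\Omega,\Omega]=\Omega/2$, the effective cutoff frequency is $2\capa E$.

For the sinc image observed only on $[-R/\Omega,R/\Omega]$, with $R\ge1$ and $d+R=o(n)$, we obtain (Theorem \ref{trunc})
\begin{equation}\label{trunclaw}
\D=(1+o(1))\,\frac{64\,n}{e\,R\,\Omega}\Big(\frac\sigma\mm\Big)^{\frac1{2n-2}},
\end{equation}
again provided that $n$ sources at this spacing fit in the window. To keep the resolution of the full image, the field of view must therefore grow in proportion to $n$, even if the sources stay in a fixed interval.

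The constant $c_0$ given by the proof is very small, and we have not optimized it. A restriction $d=O(n)$ is necessary for general apertures (Remark \ref{rem}).

\subsection{Organization of this paper}
Section 2 states a comparison theorem for exponential sums and deduces from it the resolution limit and the stability of support recovery. Section 3 proves the factorization theorem and the comparison theorem. Section 4 treats truncated images. Three elementary lemmas are proved in the appendices.

\section{Main results}
In all proofs we rescale so that $\Omega=1$. Constants $C$ and $O(\cdot)$ are absolute unless they carry a subscript $E$.

\subsection{The distance from one source to the others}
Let $\partial=d/d\omega$. For a monic polynomial $T$, let $\V(T)$ be the space of solutions of $T(-i\partial)u=0$. When the roots $t$ of $T$ are simple, it is spanned by the functions $e^{it\omega}$. Let $\PP_M(r)$ be the set of monic polynomials of degree $M$ with all roots in $[-r,r]$. An entire function $u$ is \emph{divisible} by a polynomial $W$ if $u/W$ is entire. The following theorem is proved in Section 3.

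\begin{thm}\label{comp}
There are absolute constants $c_1,C_1>0$, with $c_1C_1\le1/4$, such that the following holds. Let $M\ge2$, $0<r\le c_1M$, $y\in[-r,r]$, $T\in\PP_M(r)$ and $W\in\PP_M(1)$. Then no nonzero element of $\V(T)$ is divisible by $W$, and there is a unique entire function $g=g_{y,T,W}$ with
\begin{equation}\label{gdef}
T(-i\partial)(Wg)=(-i)^MM!\,e^{iy\omega}.
\end{equation}
It depends continuously on $T$. For each $\omega\in[-1,1]$:
\begin{enumerate}
\item[(i)] $\big|\log|g(\omega)|\big|\le C_1r$.
\item[(ii)] Moving one root of $T$ by a distance $\epsilon$ within $[-r,r]$ changes $\log|g(\omega)|$ by at most $C_1\epsilon/M$.
\item[(iii)] Suppose that $\tilde T\in\PP_M(r)$ shares at least $M/3$ roots with $T$, and that $|T/\tilde T|\le K$ on the circle $|t|=3r$. Then replacing $T$ by $\tilde T$ changes $\log|g(\omega)|$ by at most $\log K$.
\end{enumerate}
\end{thm}

By (ii), moving roots through a total distance of at most $2r$ changes $|g|$ by a factor less than $2$. We fix $c_0=c_1/3$. If $d\le c_0n$ and $M\ge 2n-2$, the theorem then applies with any $r\le3d$.

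The unique element of $e^{iy\omega}+\V(T)$ that is divisible by $W$ is
\begin{equation}\label{udef}
u_{y,T,W}=\frac{i^M}{M!}\,T(y)\,W\,g_{y,T,W}.
\end{equation}
We define
\[
\E(y,T)=\min_{u\in e^{iy\omega}+\V(T)}\|u\|,\qquad \E^*(y,T)=\inf_{W\in\PP_M(1)}\|u_{y,T,W}\|.
\]
Both are unchanged when $y$ and the roots of $T$ are translated together.

\begin{lem}\label{dist}
Assume the hypotheses of Theorem \ref{comp}, and let $\rho$ have more than $M$ points in its support. Then
\begin{equation}\label{EE}
\E\le\E^*\le\sqrt{M+1}\,\E,\qquad \E^*(y,T)=e^{O(r)}\,\frac{|T(y)|}{M!}\,\|\pi_M\|.
\end{equation}
Moreover, replacing a root $t$ of $T$ by $y+\theta(t-y)$, with $0<\theta\le1$, multiplies $\E^*$ by at most $\sqrt\theta$.
\end{lem}
Proof: Let $v_0=e^{iy\omega}$ and let $v_1,\dots,v_M$ be a basis of $\V(T)$. Put $D_0=\det(v_j(\omega_k))_{0\le j,k\le M}$ and $D_1=\det(v_j(\omega_k))_{1\le j,k\le M}$. The number $\E^2$ is a ratio of Gram determinants, so Andr\'eief's identity gives
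\[
\E^2=\frac1{M+1}\,\frac{\int|D_0|^2\,d\rho^{M+1}}{\int|D_1|^2\,d\rho^{M}}.
\]
For distinct $\omega_1,\dots,\omega_M$ we have $D_1\ne0$ and $D_0=D_1\,u_{y,T,W}(\omega_0)$, where $W=\prod_{k\ge1}(\omega-\omega_k)$. Hence $(M+1)\E^2\ge(\E^*)^2$. The inequality $\E\le\E^*$ is trivial.

The formula for $\E^*$ follows from (\ref{udef}) and (i), because the orthogonal polynomial $\pi_M$ belongs to $\PP_M(1)$. Finally, the replacement multiplies $|T(y)|$ by $\theta$. By (ii) it multiplies $|g|$ by at most $e^{(1-\theta)/2}\le\theta^{-1/2}$. \qed

\begin{lem}\label{AP}
Let $M=2n-2$, $N=2n-1$, $d\le c_0n$ and $0<M\tau\le2d$. Put $x_k=(k-n+1)\tau$ and $T_k=\prod_{0\le l\le M,\,l\ne k}(t-x_l)$. Then
\begin{gather}
s_N(\tau)\le\min_{0\le k\le M}\E^*(x_k,T_k)\le Ns_N(\tau),\label{s1}\\
s_N(\theta\tau)\le N\theta^{M/2}s_N(\tau)\qquad(0<\theta\le1),\label{s2}\\
s_N(\tau)=(\kappa_M\tau/2)^M\,e^{O(n\tau+\log n)}.\label{s3}
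\end{gather}
\end{lem}
Proof: A vector with an entry equal to $1$ has norm at least $1$, and a unit vector has an entry of modulus at least $N^{-1/2}$. Hence $s_N\le\min_k\E(x_k,T_k)\le\sqrt Ns_N$, and (\ref{s1}) follows from (\ref{EE}). Contracting all $M$ roots of $T_k$ toward $x_k$ gives (\ref{s2}). For (\ref{s3}), use (\ref{EE}) with $r=M\tau/2$, and note that $\min_k|T_k(x_k)|/M!=\tau^M/\binom{M}{M/2}$. \qed

\subsection{Main results on the computational resolution limit}
Let $\Sigma(\Delta)$ be the infimum of $\|\F\mu-\F\hat\mu\|$ over all pairs of measures in the window such that $\mu$ has $n$ atoms, of modulus at least $1$ and separated by at least $\Delta$, and $\hat\mu$ has fewer than $n$ atoms. Two measures fit a common measurement exactly when their transforms are within $2\sigma$ of each other. Therefore
\begin{equation}\label{SigmaD}
\mm\Sigma(\Delta)\le2\sigma\quad\text{for }\Delta<\D,\qquad \mm\Sigma(\Delta)\ge2\sigma\quad\text{for }\Delta>\D.
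\end{equation}
The largest separation that fits in the window is $\Delta_{\max}=\frac{2d}{(n-1)\Omega}$, so $\D\le\Delta_{\max}$. We begin with the sources that give the lower bound for $\D$.

\begin{prop}\label{lower}
Let $d\le c_0n$ and $0<\Delta\le\Delta_{\max}$. The window supports a measure $\mu$ with $n$ atoms of modulus $1$, equally spaced by $\Delta$, and a measure $\hat\mu$ with at most $n-1$ atoms, such that
\[
\|\F\mu-\F\hat\mu\|\le Cn^2s_{2n-1}(\Delta/2).
\]
\end{prop}
Proof: \textbf{Step 1}. We use the notation of Lemma \ref{AP} with $\tau=\Delta/2$, and write $s=s_N(\tau)$. We claim that $\E^*(x_k,T_k)\le4Ns$ for some even $k$.

Suppose that the minimum in (\ref{s1}) is attained at an odd $k$. If $k\le M-k$, move the root $x_M$ to $x_{-1}$. Otherwise move $x_0$ to $x_{M+1}$. Each of $|T_k(x_k)|$ and $|g|$ grows by a factor of at most $2$. After a translation by $\pm\tau$, the distinguished point has even index. This proves the claim.

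Let $y_i=x_{2i-2}$ for $1\le i\le n$, let $P=\prod_i(t-y_i)$ and $P_i=P/(t-y_i)$. Let $Q^\circ$ be the monic polynomial whose roots are the $n-1$ midpoints. By the claim there are $j$ and $W$ with
\[
\|u_{y_j,P_jQ^\circ,W}\|\le5Ns.
\]
\textbf{Step 2}. We adjust $Q^\circ$ so that all amplitudes have the same modulus. For $b$ in the simplex $\{b_i\ge0,\ \sum b_i=1\}$, the polynomial $Q_b=\sum b_iP_i$ is monic, and its $i$-th root lies in $[y_i,y_{i+1}]$. The functions
\[
\gamma_i(b)=P'(y_i)^2\,|g_{y_i,P_iQ_b,W}(0)|
\]
are positive and continuous. By Brouwer's theorem, the map $b\mapsto(\gamma_i^{-1}/\sum_l\gamma_l^{-1})_i$ has a fixed point. At this point all $b_i$ are positive, and $b_i\gamma_i$ does not depend on $i$.

Put $u_i=u_{y_i,P_iQ_b,W}$, and let $a_i$ be the coefficient of $e^{iy_i\omega}$ in $u_j$. The function $u_j-a_iu_i$ lies in $\V(P_iQ_b)$ and is divisible by $W$, so it vanishes. Divide by $W$ and evaluate at $0$. Since $Q_b(y_i)=b_iP'(y_i)$, this gives $b_j\gamma_j=|a_i|b_i\gamma_i$, that is, $|a_i|=1$. Hence $u_j=\F\mu-\F\hat\mu$, with $\mu$ as required and $\hat\mu$ supported on the roots of $Q_b$.\\
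\textbf{Step 3}. Since $\prod_{i=1}^m\frac{i}{i-1/2}\le2\sqrt{m+1}$, we have $|Q_b(y_j)|\le|P'(y_j)|\le4n|Q^\circ(y_j)|$. Passing from $Q^\circ$ to $Q_b$ moves the roots through a total distance of at most $d$, so $|g|$ at most doubles. By (\ref{udef}), $\|u_j\|\le40nNs$. \qed

\medskip
No other configuration is substantially harder to count.

\begin{thm}\label{upper}
If $d\le c_0n$ and $0<\Delta\le\Delta_{\max}$, then $\Sigma(\Delta)\ge(2n)^{-3/2}s_{2n-1}(\Delta/2)$.
\end{thm}
Proof: \textbf{Step 1}. Let $y_1<\dots<y_n$ be the atoms of $\mu$, and define $P$ and $P_i$ as above. Let $Q\in\PP_{n-1}(d)$ vanish at the atoms of $\hat\mu$. We have
\[
\frac QP=\sum_{i=1}^n\frac{b_i}{t-y_i},\qquad b_i=\frac{Q(y_i)}{P'(y_i)},\qquad\sum_ib_i=1.
\]
Choose $j$ so that $B=|b_j|>0$ is maximal. Since $|a_j|\ge1$, Lemma \ref{dist} gives
\[
\|\F\mu-\F\hat\mu\|\ge\E(y_j,P_jQ)\ge(2n)^{-1/2}\,\E^*(y_j,P_jQ).
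\]
\textbf{Step 2}. We compare $T=P_jQ$ with $\tilde T=P_j^2$. They share half of their roots, and $|T(y_j)|=B|\tilde T(y_j)|$. On the circle $|t|=3d$,
\[
\Big|\frac T{\tilde T}\Big|=\Big|\sum_ib_i\frac{t-y_j}{t-y_i}\Big|\le2nB.
\]
By (\ref{udef}) and Theorem \ref{comp}(iii), $\E^*(y_j,T)\ge\E^*(y_j,P_j^2)/(2n)$. The bound no longer involves $\hat\mu$.\\
\textbf{Step 3}. The double root $y_{j\pm i}$ of $P_j^2$ is at distance at least $i\Delta$ from $y_j$. Move its two copies toward $y_j$, to the distances $(i-\frac12)\Delta$ and $i\Delta$. By Lemma \ref{dist} this does not increase $\E^*$. The new roots and $y_j$ form a progression of $2n-1$ points with step $\Delta/2$. Hence $\E^*(y_j,P_j^2)\ge s_{2n-1}(\Delta/2)$. \qed

\begin{thm}\label{main}
Let $n\ge2$ and $d\le c_0n$, and let $\rho$ be any aperture.
\begin{enumerate}
\item[(a)] If $0<\Delta_*\le\Delta_{\max}$ and $\sigma/\mm=e^{\xi}s_{2n-1}(\Delta_*/2)$ with $\xi\in\mathbb R$, then
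\[
\Big|\log\frac{\D}{\Delta_*}\Big|\le C\,\frac{|\xi|+\log n}{n}.
\]
\item[(b)] If $\Delta_0=\frac4{\kappa_{2n-2}(\rho)}\big(\frac\sigma\mm\big)^{\frac1{2n-2}}\le\Delta_{\max}$, then
\[
\Big|\log\frac{\D}{\Delta_0}\Big|\le C\Big(\Omega\Delta_0+\frac{\log n}{n}\Big).
\]
\end{enumerate}
\end{thm}
Proof: By the two preceding results, $\Sigma(\Delta)=s_{2n-1}(\Delta/2)\,e^{O(\log n)}$ for $\Delta\le\Delta_{\max}$.

If $\Delta_*\le\Delta<\D$, then (\ref{SigmaD}) and (\ref{s2}) give $(\Delta/\Delta_*)^{n-1}\le e^{\xi+O(\log n)}$. If $\D<\Delta\le\Delta_*$, they give $(\Delta/\Delta_*)^{n-1}\ge e^{\xi-O(\log n)}$. Letting $\Delta\to\D$ proves (a).

By (\ref{s3}), $\Sigma(\Delta)^{1/(2n-2)}=\frac14\kappa_{2n-2}\Delta\,e^{O(\Delta+\log n/n)}$. Let $\Delta\to\D$ from both sides in (\ref{SigmaD}). This gives $|\log(\D/\Delta_0)|\le C(\D+\log n/n)$. If $\D=\Delta_{\max}$, only the limit from below is needed, since $\Delta_0\le\Delta_{\max}$. As $\D\le4c_0$, it follows that $\D\le C\Delta_0$, and (b) is proved. \qed

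\begin{remark}\label{rem}
\begin{enumerate}
\item The order of the window is optimal. Let $\rho$ be supported on $2n$ equally spaced frequencies from $-\Omega$ to $\Omega$. Two sources at distance $(2n-1)\pi/\Omega$ then give proportional data and can be merged. So $\Sigma(\Delta)=0$ for all $\Delta\le\pi/\Omega$ once $d\ge\pi n$.
\item If $\rho$ is even, Theorem \ref{main} also holds for real amplitudes, which is the setting of \cite{LZ}. In Proposition \ref{lower}, multiply both measures by a unimodular constant such that $|\operatorname{Re}a_j|\ge1/n$ for all $j$, and take real parts. This costs one more factor $n$.
\end{enumerate}
\end{remark}

\subsection{Discussion of apertures made of several bands}
Let $E\subset[-\Omega,\Omega]$ be a finite union of disjoint closed intervals of positive length. For small $\tau>0$, let $\mathcal G_\tau$ be the Green function of the complement of $K_\tau=\{e^{i\tau\omega}:\omega\in E\}$, with pole at infinity. It gives the exact limit when the separation stays a fixed fraction of the Rayleigh length.

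\begin{cor}\label{green}
Let $\rho$ have a density that is positive almost everywhere on $E$ and zero elsewhere. Fix $0<\Delta\le2c_0/\Omega$ and let $d=c_0n$. If $n\to\infty$ and
\[
\Big(\frac\sigma\mm\Big)^{\frac1{2n-2}}\longrightarrow\exp\Big(-\max_{|z|=1}\mathcal G_{\Delta/2}(z)\Big),
\]
then $\D\to\Delta$.
\end{cor}
Proof: Let $\tau=\Delta/2$. The number $1/s_{M+1}(\tau)$ is the maximum of $\|p\|_{L^2(\mathbb T)}/\|p(e^{i\tau\omega})\|$ over polynomials $p$ of degree at most $M$, where the circle $\mathbb T$ has mass one. The numerator is within a factor $\sqrt{M+1}$ of $\max_{\mathbb T}|p|$. The denominator is within a factor $e^{o(M)}$ of $\max_{K_\tau}|p|$, by the Erd\H os--Tur\'an criterion \cite[Theorems 3.2.3 and 4.1.1]{ST}.

The Bernstein--Walsh inequality gives $|p(z)|\le e^{M\mathcal G_\tau(z)}\max_{K_\tau}|p|$. Fekete polynomials attain this bound up to $e^{o(M)}$ at each $z\notin K_\tau$ \cite[Section 5.5]{Ra}. Thus $s_{M+1}(\tau)^{1/M}\to\exp(-\max_{\mathbb T}\mathcal G_\tau)$, and Theorem \ref{main}(a) applies with $\xi=o(n)$. \qed

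\medskip
For example, let $E=\{\Omega_0\le|\omega|\le\Omega\}$. Then $2\mathcal G_\tau(e^{i\theta})$ is the Green function of $[\cos\tau\Omega,\cos\tau\Omega_0]$ evaluated at $\cos\theta$, and it is largest at $\theta=\pi$. The limiting relation between noise and resolution is
\[
\Big(\frac\sigma\mm\Big)^{\frac1{n-1}}=\tan\frac{(\Omega+\Omega_0)\D}8\ \tan\frac{(\Omega-\Omega_0)\D}8.
\]
Here $2\capa E=\sqrt{\Omega^2-\Omega_0^2}$. Keeping only the outer tenth of the full band costs a factor of about $2.3$ in resolution, while keeping only the inner tenth costs a factor $10$.

For such apertures, the window can be removed altogether.

\begin{thm}\label{nowindow}
Let $\rho$ be Lebesgue measure on $E$, and let $d=\infty$. There are constants $c_E,C_E>0$ such that, if $n\ge2$ and $\Delta_0=\frac4{\capa E}\big(\frac\sigma\mm\big)^{\frac1{2n-2}}\le c_E$, then
\[
\Big|\log\frac{\D}{\Delta_0}\Big|\le C_E\Big(\sqrt{\Delta_0}+\frac{\log n}n\Big).
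\]
\end{thm}
Proof: Let $\gamma=\capa E$, $M=2n-2$ and $N=M+1$. By (\ref{SigmaD}), it suffices to show that for small $\Delta$,
\[
\Sigma(\Delta)=(\gamma\Delta/4)^M\,e^{O_E(n\sqrt\Delta+\log n)}.
\]
The upper bound follows from Proposition \ref{lower}, (\ref{s3}) and Widom's estimate $\|\pi_M\|\le C_E\gamma^M$ \cite{Wi}. For the lower bound, let $u=\F\mu-\F\hat\mu$. Adding atoms of zero weight, we may assume that $\hat\mu$ has $n-1$ atoms.\\
\textbf{Step 1}. Split the list of all $N$ positions into blocks by Lemma \ref{blocks}, with $a=\sqrt\Delta$. Some block contains more positions of $\mu$ than of $\hat\mu$. Suppose that it has $M'+1$ positions, so that $k=M-M'$ positions lie outside it. By Lemma \ref{product}, it contains an atom $y$ of $\mu$ with
\[
|T(y)|\ge\tfrac12M'!\,(\Delta/4)^{M'},
\]
where $T$ is monic and its roots are the other positions in the block.\\
\textbf{Step 2}. Let $2\eta$ be the length of the shortest band. We remove each outside position $t$ by applying the operator
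\[
u(\omega)\longmapsto\frac{u(\omega+\theta)-e^{it\theta}u(\omega)}{e^{iy\theta}-e^{it\theta}},\qquad\theta=\min\Big(\frac\eta N,\frac\pi{|t-y|}\Big).
\]
It annihilates $e^{it\omega}$ and fixes $e^{iy\omega}$. It shortens each band by $\theta$ at the right end, and it multiplies the norm by at most $\pi/(\theta|t-y|)$. If $t$ is the $l$-th position on either side of the block, then $|t-y|\ge al/2$, so this factor is at most $2\pi N/(\eta al)$. The resulting function $u_1$ therefore satisfies
\[
\|u_1\|_{L^2(E')}\le\frac{(C_EN/a)^k}{k!}\,\|u\|,
\]
where $E'$ is obtained from $E$ by shortening each band by $\eta k/N$.\\
\textbf{Step 3}. The capacity is a smooth function of the endpoints of the bands, so $\capa E'\ge\gamma e^{-C_Ek/N}$. A monic polynomial of degree $M'$ has maximum modulus at least $(\capa E')^{M'}$ on $E'$. By Nikolskii's inequality, its $L^2(E')$ norm is at least $\gamma^{M'}e^{-C_Ek}/(C_EN)$.

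The block has length at most $aM'$. After a translation we may apply (\ref{EE}) on $E'$ to $u_1$. (For $M'\le1$ the required lower bound is immediate.) This gives
\[
\|u\|\ge\frac{k!}{(C_EN/a)^k}\cdot\frac{e^{-CaN}}{C_EN^{3/2}}\Big(\frac{\gamma\Delta}4\Big)^{M-k}
\ge\frac{e^{-CaN-C_EN\Delta/a}}{C_EN^{3/2}}\Big(\frac{\gamma\Delta}4\Big)^{M},
\]
where we used $x^k/k!\le e^x$. Since $a=\Delta/a=\sqrt\Delta$, the proof is complete. \qed

\subsection{Stability of the support recovery problem}
The positions are controlled by the Toeplitz matrix of the next size.

\begin{thm}
Let $d\le c_0n$, let $\rho$ be any aperture, and let the sources be separated by at least $\Delta$. Assume that
\[
\epsilon:=\frac{\sigma}{\mm\,s_{2n}(\Delta/2)}\le\frac1{60\,n^{5/2}}.
\]
Then the atoms $\hat y_j$ of any $\sigma$-admissible measure with $n$ atoms can be numbered so that $|\hat y_j-y_j|\le14\,n^{3/2}\epsilon\Delta$ for all $j$.
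\end{thm}
Proof: \textbf{Step 1}. Let $y_1<\dots<y_n$ and $Q=\prod_i(t-\hat y_i)$. Now $Q/P=1+\sum_ib_i/(t-y_i)$, with $b_i=Q(y_i)/P'(y_i)$. Choose $j$ so that $B=|b_j|$ is maximal. We may assume that $B>0$. Since $4d\ge n\Delta$, we have $|Q/P|\le1+2B/\Delta$ on $|t|=3d$.

Compare $P_jQ$ with $P_jP$ by Theorem \ref{comp}(iii). Then move the root $y_j$ of $P_jP$ to $t_*=y_j+(n-j+\frac12)\Delta$, which changes $|g|$ by a factor less than $2$. By (\ref{udef}),
\[
\E^*(y_j,P_jQ)\ge\frac{B}{2n(\Delta+2B)}\,\E^*\big(y_j,P_j^2\,(t-t_*)\big)\ge\frac{B\,s_{2n}(\Delta/2)}{2n(\Delta+2B)}.
\]
The second inequality is obtained as in Step 3 of Theorem \ref{upper}. The left side is at most $2\sqrt{2n}\,\sigma/\mm$. Hence $B\le7n^{3/2}\epsilon\Delta\le\Delta/(8n)$.\\
\textbf{Step 2}. On each circle $|t-y_i|=2B$ we have $|Q/P-1|\le\frac12+\frac{nB}{\Delta-2B}<1$. By Rouch\'e's theorem, each of these disjoint circles encloses exactly one root of $Q$. \qed

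\section{A factorization theory for exponential sums}
A sum of $M+1$ exponentials whose exponents form an arithmetic progression is a polynomial in one exponential, and so it splits into $M$ factors. We show that a similar factorization holds on a disc when the exponents merely grow no faster than a progression. This section does not use the aperture.

\subsection{The factorization theorem}
\begin{thm}\label{fact}
Let $\lambda_0,\dots,\lambda_M\in\mathbb C$ satisfy $|\lambda_m-\lambda_0|\le m/50$ for all $m$. Let $W$ be monic of degree $M$, with all roots in the closed unit disc. Suppose that $g\not\equiv0$ is entire and that $u=Wg$ solves $\prod_{m=0}^M(\partial-\lambda_m)u=0$. Then $g$ has no zeros in $|z|\le5$, and
\[
|g'/g-\lambda_0|\le M/25\qquad\text{for }|z|\le5.
\]
\end{thm}
Proof: Multiplying by $e^{-\lambda_0z}$, we may assume that $\lambda_0=0$. We use induction on $M$. The case $M=0$ is trivial, so let $M\ge1$. In Steps 1--3 we suppose that $g$ has no zeros in $|z|\le5$, and that $G=g'/g$ satisfies
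\begin{equation}\label{gap}
\frac M{25}<A:=\max_{|z|\le5}|G|\le\frac{7M}{150}.
\end{equation}
We shall reach a contradiction. Step 4 then completes the proof by continuity. Put $h=G-\lambda_M$. Then $|\lambda_M|<A/2$, and on the disc $|h|\le3A/2$ and $|h|\le M/15$.\\
\textbf{Step 1}. We pass to $M-1$. For $|z|>1$, the map $\zeta\mapsto1/(z-\zeta)$ sends the closed unit disc onto a disc, which is convex. Averaging over the roots of $W$ gives
\[
v(z):=\frac{W(z)}{W'(z)}=\frac{z-\beta(z)}M,\qquad|\beta(z)|\le1.
\]
The function $\beta$ is holomorphic for $|z|>1$, including at infinity. By the Schwarz--Pick lemma, $|\beta'|\le1/24$ on $|z|=5$. For $1<|z|\le5$ we have
\[
|hv|\le(|z|+1)/15\le2/5.
\]
By Rouch\'e's theorem, $W'+hW=W'(1+hv)$ has exactly $M-1$ zeros in $|z|\le5$, and all of them lie in the closed unit disc. Let $W_1$ be the monic polynomial with these zeros. Then
\[
(\partial-\lambda_M)u=(W'+hW)g=W_1g_1,
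\]
where $g_1\not\equiv0$ is entire. By the induction hypothesis, $G_1=g_1'/g_1$ is holomorphic on $|z|\le5$ and satisfies $|G_1|\le(M-1)/25<A$ there.\\
\textbf{Step 2}. We compare $G_1$ with $G$. Put $\psi=\log(1+hv)$ on the annulus $1<|z|\le5$. Taking logarithmic derivatives gives
\[
G_1-G=\psi'+q,\qquad q=\frac{W''}{W'}-\frac{W_1'}{W_1}.
\]
The function $q$ is holomorphic for $|z|>1$ and vanishes at infinity, while $G_1-G$ is holomorphic in the disc. For $|z|=5$ and $1<\varrho<5$, Cauchy's formula and an integration by parts yield
\[
q(z)=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\frac{q(\zeta)}{z-\zeta}\,d\zeta=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\frac{\psi(\zeta)}{(z-\zeta)^2}\,d\zeta.
\]
In the limit $\varrho\to1$, we have both $|hv|\le3A/M$ and $|hv|\le2/15$ on the contour. Hence
\begin{equation}\label{qbound}
|q(z)|\le\frac1{16}\cdot\frac{3A/M}{1-2/15}<0.22\,\frac AM\qquad(|z|=5).
\end{equation}
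\textbf{Step 3}. Choose $z$ with $|z|=5$ and $|G(z)|=A$. As in Jack's lemma \cite{Ja}, the number $\alpha=zG'(z)/G(z)$ is real and nonnegative. Indeed, at $z$ the angular derivative of $|G|$ vanishes and its radial derivative is nonnegative. Since $\psi'=(G'v+hv')/(1+hv)$, at this point
\[
M\,\frac{G_1-G}G=\alpha\,\frac{1-\beta/z}{1+hv}+\Big(1-\frac{\lambda_M}G\Big)w+\frac{Mq}G,\qquad w=\frac{1-\beta'}{1+hv}.
\]
The first term has nonnegative real part, because $\arcsin\frac15+\arcsin\frac25<\frac\pi2$. Next,
\[
|w|\ge\tfrac{23}{24}\cdot\tfrac57>0.68,\qquad|\arg w|\le\arcsin\tfrac1{24}+\arcsin\tfrac25<0.46.
\]
So the second term has real part at least $|w|(\cos0.46-\frac12)>0.26$. By (\ref{qbound}), the third has modulus less than $0.22$. Thus $\operatorname{Re}(G_1/G)>1$, which contradicts $|G_1|<A$. So (\ref{gap}) is impossible.\\
\textbf{Step 4}. Let $X$ be the set of pairs $(s,u)$ such that $s\in[0,1]$, $\prod_m(\partial-s\lambda_m)u=0$, $u$ is divisible by $W$, and $\sum_{k\le M}|u^{(k)}(0)|^2=1$. This set is compact. Divisibility imposes $M$ linear conditions on a space of dimension $M+1$. So each fibre over $[0,1]$ is the unit sphere of a nonzero complex vector space, and is connected. It follows that $X$ is connected.

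Let $X_0\subset X$ be the subset on which $g=u/W$ satisfies $|g'|\le\frac M{25}|g|$ for $|z|\le5$. This inequality excludes zeros of $g$. The set $X_0$ is closed, and it contains the fibre $s=0$, where $g$ is constant. It is also open. Near a point of $X_0$, the function $g$ has no zeros in the disc and $A\le7M/150$. Steps 1--3, applied to the exponents $s\lambda_m$, then give $A\le M/25$. Hence $X_0=X$. \qed

\medskip
By Lemma \ref{order}, real positions in a short enough window can always be numbered so that the hypothesis holds.

\begin{cor}\label{unique}
Let $y_1,\dots,y_N$ be distinct points of $[-d/\Omega,d/\Omega]$, with $d\le N/200$. Let $\omega_1,\dots,\omega_N$ be distinct points of $[-\Omega,\Omega]$. Then the matrix $(e^{iy_j\omega_k})$ is invertible. In particular, if $d\le n/100$, any $2n$ Fourier samples in $[-\Omega,\Omega]$ determine a measure with at most $n$ atoms in the window.
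\end{cor}
Proof: By Lemma \ref{order}, Theorem \ref{fact} applies to the exponents $iy_j$. So a nonzero combination of the functions $e^{iy_j\omega}$ that vanishes at $\omega_1,\dots,\omega_{N-1}$ cannot vanish at $\omega_N$. \qed

\subsection{Proof of Theorem \ref{comp}}
We let most roots of $T$ become complex and apply Harnack's inequality to $\log|g|$. Take $c_1=10^{-6}$, $C_1=204800$ and $L=M/3200$. Then $r\le0.0032L$.\\
\textbf{Step 1}. Call a monic polynomial $T$ of degree $M$ \emph{allowed} if at least $M/3$ of its roots lie in $[-r,r]$ and the others lie in the disc $|t|\le16L=M/200$. Number the roots in $[-r,r]$ as $t_0,t_1,\dots$ according to Lemma \ref{order}, so that $|t_m-t_0|\le12rm/M\le m/50$. Append the remaining roots, and finally $y$. These have indices $m\ge M/3$, and their distance from $t_0$ is at most $M/200+r\le m/50$.

Thus Theorem \ref{fact} applies to the exponents $it_m$, both with and without $y$. Without $y$, it shows that no nonzero element of $\V(T)$ has $M$ zeros in the closed unit disc. Hence (\ref{gdef}) has a unique solution $g$. It is obtained from an invertible linear system, so it depends holomorphically on the coefficients of $T$. With $y$, the theorem shows that $g$ has no zeros in $|z|\le5$ and that $|g'/g|\le M/20$ there.

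Evaluate (\ref{gdef}) at $0$ and use Cauchy's estimates on the unit circle. This gives
\[
M!\le\sum_{k=0}^M\binom Mk\Big(\frac M{200}\Big)^{M-k}k!\;2^M\max_{|z|\le1}|g|\le M!\,e^{M/200}\,2^Me^{M/10}\,|g(\omega)|.
\]
Consequently, with $y$, $W$ and $\omega$ fixed, the function $U(T)=M+\log|g_{y,T,W}(\omega)|$ is positive for every allowed $T$.\\
\textbf{Step 2}. Let $T,\tilde T\in\PP_M(r)$ share at least $M/3$ roots. Write $T=SQ$ and $\tilde T=S\tilde Q$ with $\deg S=\lceil M/3\rceil$. Then $p=\deg Q\ge M/2$. For $|t|>r$ put
\[
\ell=\log(\tilde Q/Q),\qquad\ell(\infty)=0,\qquad\eta=\max_{|t|=L}|\ell|.
\]
We have $\eta\le2rM/(L-r)\le M/4$, and we may assume that $\eta>0$.

For $s\in\mathbb C$, let $Q_s$ be the polynomial part of $Qe^{s\ell}$ at infinity. It is monic of degree $p$ and holomorphic in $s$, with $Q_0=Q$ and $Q_1=\tilde Q$. If $|s|\le M/(2\eta)$ and $|t|=16L$, Cauchy's formula on $|\zeta|=L$ gives
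\[
|Qe^{s\ell}-Q_s|(t)\le\tfrac1{15}(L+r)^pe^{M/2}<(16L-r)^pe^{-M/2}\le|Qe^{s\ell}|(t).
\]
So $Q_s$ has winding number $p$ on the circle $|t|=16L$, and all its roots lie inside. Thus $SQ_s$ is allowed, and $s\mapsto U(SQ_s)$ is positive and harmonic for $|s|<M/(2\eta)$. Harnack's inequality yields
\begin{equation}\label{harnack}
|U(\tilde T)-U(T)|\le\frac{8\eta}M\,U(T).
\end{equation}
\textbf{Step 3}. If $\tilde T$ is obtained by moving one root by $\epsilon$, then $\eta\le2\epsilon/L$. For $T=(t-y)^M$ we have $g=e^{iy\omega}$ and $U=M$. Every element of $\PP_M(r)$ is reached from this one by $M$ moves with $\epsilon\le2r$. By (\ref{harnack}), $U\le Me^{32r/L}\le2M$ on $\PP_M(r)$. Hence
\[
|U(\tilde T)-U(T)|\le16\eta.
\]
For one move this bound is at most $32\epsilon/L$, which proves (ii). Summing over the $M$ moves proves (i). Under the hypothesis of (iii), the Borel--Carath\'eodory inequality for $-\ell$, in the variable $1/t$, gives
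\[
\eta\le\frac{6r}{L-3r}\log K\le\frac1{16}\log K.
\]
This proves (iii). \qed

\section{The resolution limit for a truncated image}
We return to the spatial measurement of \cite{LZ}. Let $\nu$ be a finite positive measure on $[-R/\Omega,R/\Omega]$ with at least $2n$ points in its support. In (\ref{model}), and in the definitions of $\D$ and $\Sigma$, replace $\F\mu$ by the image
\[
\sum_{j=1}^na_j\frac{\sin\Omega(x-y_j)}{\Omega(x-y_j)},
\]
and use the norm of $L^2(\nu)$. The sampled image of \cite{LZ} corresponds to $\nu=h\sum_t\delta_{x_t}$. Here the pixels may be placed arbitrarily.

\begin{thm}\label{trunc}
Let $d+R\le c_0n$ and
\[
\Delta_1=\frac{32(n-1)}{e\,\Omega^2\,\kappa_{2n-2}(\nu)}\Big(\frac\sigma\mm\Big)^{\frac1{2n-2}}.
\]
If $\Delta_1\le\Delta_{\max}$, then $|\log(\D/\Delta_1)|\le C(d+R+\log n)/n$.
\end{thm}
Proof: \textbf{Step 1}. We express sinc determinants through exponentials. For disjoint sets $X,Z$ of $k$ real points each, put
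\[
D(X,Z)=\det\Big(\frac{\sin(x-t)}{x-t}\Big)_{x\in X,\,t\in Z},\qquad F(X\cup Z)=\det\big(t^le^{it}\ \big|\ t^le^{-it}\big)_{t\in X\cup Z,\ 0\le l<k}.
\]
The classical identity for Loewner determinants reads
\begin{equation}\label{loewner}
|F(X\cup Z)|=2^k\,|D(X,Z)|\prod_{x\in X,\,t\in Z}|x-t|.
\end{equation}
To verify it, replace the monomials in $F$ by the Lagrange polynomials of $Z$. The rows indexed by $Z$ then form two diagonal blocks, and eliminating them gives (\ref{loewner}).

Up to unimodular factors, the entries of $F$ are the derivatives $\partial^le^{it\omega}$ at $\omega=\pm1$. Both pixels and sources thus act as positions in Theorem \ref{comp}, with $r=d+R$ and $W=(\omega^2-1)^k$. Let $M=2n-2$ and $k=M$. The theorem shows that $F$, divided by the Vandermonde determinant of $X\cup Z$, has no zeros, even when points coincide. Hence $D(X,Z)\ne0$ for all $M$-point sets $X,Z\subset[-r,r]$, disjoint or not.\\
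\textbf{Step 2}. Let $V$ and $T$ be the monic polynomials with root sets $X$ and $Z$. We add a source $y$ and a pixel $x$, both in $[-r,r]$, and assume at first that all points are distinct.

Border $F$ with the row $y$ and the column $\partial^M|_{\omega=1}$. This multiplies $|F|$ by $|\partial^Mu(1)|$, where $u=u_{y,TV,(\omega^2-1)^M}$. By (\ref{udef}), this factor is
\[
e^{O(r)}\,|T(y)V(y)|\,\frac{2^MM!}{(2M)!}.
\]
Now border with the row $x$ and the column $\partial^M|_{\omega=-1}$. The same argument, with $W=(\omega-1)^{M+1}(\omega+1)^M$, gives the factor
\[
e^{O(r)}\,|T(x)V(x)(x-y)|\,\frac{2^{M+1}M!}{(2M+1)!}.
\]
By (\ref{loewner}) we obtain
\begin{equation}\label{ratio}
\Big|\frac{D(X\cup\{x\},Z\cup\{y\})}{D(X,Z)}\Big|=e^{O(r)}\,\beta_M\,|T(y)V(x)|,\qquad\beta_M=\frac{4^M(M!)^2}{(2M)!\,(2M+1)!}.
\end{equation}
By continuity this also holds when a pixel coincides with a source.\\
\textbf{Step 3}. As a function of $x$, the ratio in (\ref{ratio}) is, up to sign, the unique image of sources on $Z\cup\{y\}$ that has amplitude $1$ at $y$ and vanishes on $X$. By Andr\'eief's identity, as in Lemma \ref{dist}, every image of sources on $Z\cup\{y\}$ with amplitude $1$ at $y$ has norm at least
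\[
(M+1)^{-1/2}\,e^{-O(r)}\,\beta_M\,|T(y)|\,\kappa_M(\nu)^M.
\]
To bound $\Sigma(\Delta)$ from below, we may assume by continuity that there are $2n-1$ distinct positions. Lemma \ref{product} then gives an atom $y$ of $\mu$ with $|T(y)|\ge\frac12M!(\Delta/4)^M$.

For the reverse bound, let $y_1,\dots,y_n$ be equally spaced by $\Delta$. Let the other $n-1$ positions be the roots of $Q_b=\sum b_iP_i$, where $\sum b_i=1$ and $b_i$ is proportional to $P'(y_i)^{-2}$. For every $i$,
\[
|P_i(y_i)Q_b(y_i)|=\Big(\sum_lP'(y_l)^{-2}\Big)^{-1}=M!\,\Delta^M\binom M{M/2}^{-2}.
\]
Take the nonzero image on these positions that vanishes at the roots of the orthogonal polynomial $\pi_M$ of $\nu$. Apply (\ref{ratio}) with $y$ equal to the point $y_i$ of smallest amplitude. Combining the two bounds and using Stirling's formula, we get
\[
\Sigma(\Delta)=\beta_M\,M!\Big(\frac{\kappa_M(\nu)\Delta}4\Big)^Me^{O(r+\log n)}=\Big(\frac{e\,\kappa_M(\nu)\,\Delta}{16M}\Big)^Me^{O(r+\log n)}
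\]
for $\Delta\le\Delta_{\max}$. The theorem follows from (\ref{SigmaD}). \qed

\medskip
If $d\nu=\Omega\,dx$ on the whole field of view and $1\le R\le c_0n$, the Legendre polynomials give $\kappa_M(\nu)=\frac R{2\Omega}e^{O(\log n/n)}$. This proves (\ref{trunclaw}). Compared with (\ref{caplaw}) for the full band, truncation costs the factor $8n/(eR)$.

\section{Appendices}
\subsection{Appendix A: Two lemmas on points of the line}
\begin{lem}\label{order}
Any $k$ points of $[-r,r]$, repetitions allowed, can be numbered $t_0,\dots,t_{k-1}$ so that $|t_m-t_0|\le4rm/k$ for all $m$.
\end{lem}
Proof: Suppose that numbering by distance from $t_0$ fails for every choice of $t_0$. Then each point is the centre of an interval $J$, of some radius $r_J$, that contains fewer than $kr_J/(4r)$ of the points and does not contain all of them. In particular $r_J<2r$, so $J\cap[-r,r]$ has length at least $r_J$. A minimal subfamily covering the points covers no real number more than twice. For this subfamily $\sum r_J\le4r$, so it covers fewer than $k$ points. This is a contradiction. \qed

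\begin{lem}\label{blocks}
Let $x_1\le\dots\le x_N$ and $a>0$. The indices can be split into blocks $\{p+1,\dots,q\}$ such that, whenever the indices below are in range and $l\ge1$,
\[
x_q-x_{p+1}\le a(q-p-1),\qquad x_{q+l}-x_q\ge al/2,\qquad x_{p+1}-x_{p+1-l}\ge al/2.
\]
\end{lem}
Proof: Let $S_k=\sum_{i\le k}(x_i-ai)$ for $0\le k\le N$. As in isotonic regression, take the blocks to be the linear pieces of the greatest convex minorant of $S$. For a piece $[p,q]$ of slope $b$, we have $S_k\ge S_p+b(k-p)$ for all $k$, with equality at $p$ and $q$. Taking $k=p+1$ and $k=q-1$ gives $x_{p+1}\ge b+a(p+1)$ and $x_q\le b+aq$. Taking $k=q+l$ gives
\[
x_{q+l}\ge\frac1l\sum_{i=1}^lx_{q+i}\ge b+aq+\frac{a(l+1)}2.
\]
The estimate on the left of the block is symmetric. \qed

\subsection{Appendix B: A product inequality}
A weaker estimate of this kind underlies the upper bound in \cite{LZ}.

\begin{lem}\label{product}
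Consider a list of $M+1$ real points. Suppose that more than half of them are marked, and that the marked points are separated by at least $\Delta$. Then, for some marked point, the product of its distances to the other $M$ points is at least $\frac12M!(\Delta/4)^M$.
\end{lem}
Proof: Unmark points until exactly $p=\lceil M/2\rceil+1$ marked points $y_1<\dots<y_p$ remain. Let $P$ and $Q$ be the monic polynomials whose roots are the marked and the unmarked points. We must bound $H=\max_j|P'(y_j)Q(y_j)|$ from below. We have $|P'(y_j)|\ge A_j:=(j-1)!\,(p-j)!\,\Delta^{p-1}$, and
\[
\sum_jA_j^{-2}=\frac{\binom{2p-2}{p-1}^2}{(2p-2)!\,\Delta^{2p-2}}\le\frac{(4/\Delta)^{2p-2}}{(2p-2)!}.
\]
If $M$ is even, then $M=2p-2$ and $\deg Q=p-1$. Hence
\[
1=\sum_j\frac{Q(y_j)}{P'(y_j)}\le H\sum_jA_j^{-2}.
\]
If $M$ is odd, then $M=2p-3$, and we apply the same identity to $(t-y_1)Q$. Since $|y_j-y_1|/|P'(y_j)|\le(j-1)\Delta/A_j$, we get $1\le H(p-1)\Delta\sum_jA_j^{-2}$. The claim follows in both cases. \qed

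\end{document}
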